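# Global Convergence of Loopy Belief Propagation Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sufficient conditions guarantee that loopy belief propagation converges to a unique fixed point from all initial messages. We show that no checkable condition is both necessary and sufficient: the property is undecidable, and not even recursively enumerable. This holds for pairwise models with strictly positive rational potentials on one fixed graph of treewidth two, where only the evidence at one vertex varies. It also holds under the promise that the fixed point is unique.

## 1 Introduction

Belief propagation (BP) is a basic algorithm for approximate inference in graphical models. It is exact on trees (Pearl, 1988) and converges on graphs with one cycle (Weiss, 2000), but it may oscillate on other graphs (Murphy et al., 1999). Much of its theory therefore asks for which models it converges.

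The standard guarantee is *global convergence*: parallel BP tends to one fixed point, whatever the initial messages are. Tatikonda and Jordan (2002) derive it from uniqueness of the Gibbs measure on the computation tree. Ihler et al. (2005) and Mooij and Kappen (2007) derive it from contraction estimates. Heskes (2004) gives conditions for uniqueness of the fixed point, but Knoll et al. (2018) found models with a unique fixed point on which BP does not converge. An exact criterion has remained open.

**Our motivation.** One might expect such a criterion to exist. BP iterates a rational map on a compact set, and the number of its fixed points is computable. Nor would a simulation of Turing machines from prepared initial messages rule a criterion out. Global convergence concerns *all* initial messages, including those that encode nothing or encode an unreachable configuration. A reduction has to control every one of these orbits.

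**Main Results.** We construct a computable sequence of models $M_k$, each with exactly one BP fixed point. If $k$ lies outside a certain undecidable set, BP converges on $M_k$ from all initial messages. Otherwise it fails to converge from a nonempty open set of initial messages (Theorem 3.10).

We add three comments.

- Every sound computable criterion for global convergence misses infinitely many globally convergent models. This includes criteria that search for a certificate of unbounded size.
- The graph, the state spaces and all pair potentials are fixed. The graph has treewidth two, so exact inference on it is easy.
- As in Mooij and Kappen (2007), updates are parallel and undamped. Our state spaces are large, though of constant size.

**Organization.** Section 2 fixes notation and states the two external results we use. Section 3.1 builds a critical model that draws all messages towards one point. Section 3.2 perturbs it so that BP follows a prescribed polynomial vector field near that point. Section 3.3 encodes Diophantine equations in such fields, and Section 3.4 completes the reduction. Statements marked † are proved in full in the appendix.

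**Related Work.** Blondel et al. (2001) proved global convergence undecidable for saturated linear systems. Da Costa and Doria (1993) reduced Diophantine equations to stability questions for non-polynomial vector fields. The closest results are those of Korda (2026) and Shevchenko et al. (2026). They prove undecidability of Lyapunov stability and of global asymptotic stability, respectively, for homogeneous polynomial vector fields.

These results do not transfer directly to BP. Edges transmit in both directions, so every term we program comes with a transposed copy. BP also realizes a field only up to higher-order errors, which must be harmless on a neighbourhood known in advance. Section 3.3 therefore gives a self-contained reduction that tolerates both effects.

Several ingredients are classical. Ellis and Newman (1978) obtain degenerate critical points by matching Gaussian moments, and we handle Gaussian quadrature through Jacobi matrices (Golub and Welsch, 1969). Making a reciprocal medium directional through timing is familiar in engineering (Sounas and Alù, 2017). So is the phase-locked loop (Gardner, 2005), which we use to hold a frequency ratio at an integer.

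## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, use $|\cdot|$ for the Euclidean norm, and put $a_I=\prod_{i\in I}a_i$ for $I\subseteq[n]$.

**Definition 2.1.** A *model* consists of a finite simple graph, a finite state space for each vertex, and strictly positive potentials $\Psi_v(a)$ and $\Psi_{uv}(a,b)$ on the vertices and edges.

**Definition 2.2.** A *message* $m_{u\to v}$ is a positive function on the states of $v$, normalized to have average one. The map $\mathrm{BP}$ replaces all messages simultaneously by
$$m_{u\to v}(b)\ \propto\ \sum_a \Psi_{uv}(a,b)\,\Psi_u(a)\prod_{u'\sim u,\ u'\ne v}m_{u'\to u}(a).$$
The model is *globally convergent* if the iterates of $\mathrm{BP}$ tend to the same limit from all initial messages.

**Remark 2.3.** For rational potentials, uniqueness of the fixed point is a first-order statement over the reals. It is therefore decidable.

**Theorem 2.4** (Davis, Putnam, Robinson, Matiyasevich; see Matiyasevich, 1993). *There is an integer polynomial $P(k,\nu_1,\dots,\nu_m)$ such that the recursively enumerable set*
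$$S=\{k\ge1 : P(k,\nu)=0\text{ for some positive integers }\nu_1,\dots,\nu_m\}$$
*is undecidable.*

We fix this $P$ throughout.

**Theorem 2.5** (Centre manifold theorem; Marsden and McCracken, 1976; Carr, 1981). *Let $\mathcal T$ be a smooth map near $0$ in a finite-dimensional space $E^c\oplus E^s$, with $\mathcal T(0)=0$. Suppose that $D\mathcal T(0)=\mathrm{Id}\oplus A$, where $A$ has spectral radius less than one. For every finite $r\ge1$ there is a $C^r$ map $H$ from a neighbourhood of $0$ in $E^c$ to $E^s$, with $H(0)=0$ and $DH(0)=0$, whose graph is locally invariant under $\mathcal T$.*

## 3 Belief Propagation using Delay Lines

### 3.1 Model of Computation

Fix a dimension $n$ and an odd degree $d\ge3$. We need a scalar message update that attracts everything to zero and agrees with the identity up to degree $d+1$.

**Lemma 3.1†.** *There are an odd integer $D\ge3$, a rational $\kappa\in(0,1)$, and a symmetric distribution $\pi$ with rational weights and finite support $\mathcal A\subset\mathbb Q\cap[-1,1]$ such that*
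$$\Phi(x)=\kappa^3\,\frac{\mathbb E_\pi[a(1+xa)^D]}{\mathbb E_\pi[(1+xa)^D]}$$
*satisfies $0<\Phi(x)<x$ on $(0,1)$, and $\Phi(x)=x-c_0x^{d+2}+O(x^{d+4})$ with $c_0>0$.*

Put $m_2=\mathbb E_\pi a^2$. Since $\Phi'(0)=1$, we have $\kappa^3m_2=1/D$.

**Definition 3.2.** Let $f_1,\dots,f_4:\mathbb R^n\to\mathbb R^n$ be homogeneous polynomial maps of degree $d$ with small coefficients, and let $\hat f_i$ be their symmetric $d$-linear forms. The model $M(f_1,\dots,f_4)$ is defined as follows.

- There is a *hub* $h$ with states $\mathcal A^n$ and potential $\pi^{\otimes n}$. It lies on $(D+1)/2$ otherwise disjoint triangles.
- There is a *processor* $p$, joined to $h$ by internally disjoint paths called *wires*. A state of $p$ consists of one vector $s^\omega\in\{\pm1\}^n$ for each wire $\omega$.
- The wires are indexed by $\omega=(i,l)$ with $i\in[4]$ and $0\le l\le d$, and have lengths $\ell_\omega\in\{2,3,4\}$. Put $(\sigma_1,\dots,\sigma_4)=(1,1,2,0)$. Modulo three, $\ell_{i,0}\equiv\sigma_i$, and $\ell_{i,l}\equiv-\sigma_i$ for $l\ge1$.
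- All other vertices have states $\{\pm1\}^n$ and potential one.
- Every edge has potential $\prod_{i\le n}(1+\kappa a_ib_i)$, where $a,b$ are the states at its ends. At $p$, the vector $s^\omega$ of the respective wire is used.
- The potential at $p$ is
$$1+\frac{D}{((D+1)m_2)^d}\,Q\big((\kappa^{-\ell_\omega}s^\omega)_\omega\big),\qquad Q(v)=\sum_{i=1}^4 v^{i,0}\cdot\hat f_i(v^{i,1},\dots,v^{i,d}).$$

After one BP step, every message has the form
$$m(b)=\sum_{I\subseteq[n]}\mu_I\,b_I,\qquad \mu_I=\kappa^{|I|}\,\mathbb E[a_I],$$
where the expectation is over some distribution on $[-1,1]^n$. We use the coefficients $\mu_I$ with $I\neq\emptyset$, for all directed edges, as coordinates. The *signal* of a message is the vector $(\mu_{\{i\}})_{i\le n}$.

Arrays $\mu$ of this form make up a compact set $\mathcal K$ with $\mathrm{BP}(\mathcal K)\subseteq\mathcal K$, and $\mu=0$ is a fixed point. The *attractor*
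$$\Omega=\bigcap_{t\ge0}\mathrm{BP}^t(\mathcal K)$$
is compact, satisfies $\mathrm{BP}(\Omega)=\Omega$, contains all fixed points, and attracts all orbits uniformly.

**Lemma 3.3.** *The model $M(0,0,0,0)$ has $\Omega=\{0\}$.*

*Proof.* The processor sends uniform messages, so after four steps the wires no longer influence the hub. Call a message *$x$-small* if it is a mixture of functions $\prod_i(1+\mu_ib_i)$ with all $|\mu_i|\le x$. Every message in $\mathcal K$ is $\kappa$-small.

Each triangle message entering $h$ is computed from $D$ of those that entered three steps earlier. Before normalization, this computation is multilinear. It sends product functions to product functions, acting in each coordinate by
$$(\mu^1,\dots,\mu^D)\mapsto\kappa^3\,\frac{\mathbb E_\pi[a\prod_j(1+\mu^ja)]}{\mathbb E_\pi[\prod_j(1+\mu^ja)]}.$$
This map is odd. It is increasing in $\mu^j$, because its derivative is $\kappa^3$ times a covariance of the increasing functions $a$ and $a/(1+\mu^ja)$. Hence $x$-small inputs give a $\Phi(x)$-small output. As $\Phi^t(\kappa)\to0$, the messages entering $h$, and with them all other messages, converge uniformly to the constant one. ∎

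### 3.2 Simulating polynomial vector fields with belief propagation

A signal takes three steps to go round a triangle. The triangles therefore store three vectors $X=(x_0,x_1,x_2)\in(\mathbb R^n)^3$. We call them *slots* and index them modulo three.

**Definition 3.4.** Let $\mathcal F$ be a family of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree $d$, with uniformly bounded rational coefficients. Fix a rational $\Lambda\ge1+\sup_{f\in\mathcal F,|x|=1}\|Df(x)\|$, and let $r(x)=|x|^{d-1}x$. For $f\in\mathcal F$ and small $\theta>0$ put
$$M_\theta(f)=M\Big(\theta f,\ -\theta\Lambda r,\ -\theta\Lambda r,\ \tfrac{2\theta\Lambda}{d+1}r\Big).$$
The *slot field* $g$ of $f$ is given by
$$g_j(X)=f(x_j)+Df(x_{j-1})^{\top}x_j-\Lambda\sum_{i\ne j}Dr(x_i)\,x_j .$$

If only one slot is nonzero, then $g$ acts on it as $f$. The second term is the transposed copy caused by undirected edges. The third term outweighs it: since $Dr(x)\succeq|x|^{d-1}\mathrm{Id}$,
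$$x_j\cdot g_j(X)\ \le\ x_j\cdot f(x_j)-|x_j|^2\sum_{i\ne j}|x_i|^{d-1}.\tag{1}$$

**Theorem 3.5†.** *There are $c,C>0$ such that for every sufficiently small $\varrho>0$ there is a rational $\theta\in(0,\varrho^2)$ with the following property. For each $f\in\mathcal F$, the model $M_\theta(f)$ has local coordinates $(X,Y)$ centred at $\mu=0$ such that, with $U=\{|X|<\varrho,\ |Y|\le|X|^{d+3}\}$:*

1. *$\Omega\subseteq U$.*
2. *Three BP steps send each $(X,Y)\in U$ with $X\neq0$ to a point $(X^+,Y^+)$ with $|Y^+|<|X^+|^{d+3}$ and*
$$X^+=X+\theta g(X)+e,\qquad |e|\le C|X|^{d+2},\qquad X\cdot e\le-c|X|^{d+3}.$$
3. *Every fixed point of $\mathrm{BP}$ satisfies $|x_i-x_j|\le C|X|^2$ for all $i,j$.*

*Proof idea.* By Lemma 3.3, the attractor of a small perturbation is small, so it lies on a centre manifold. The wire lengths determine which slots meet at the processor and which slot receives the result. This produces $\theta g$. The leading part of $e$ comes from $\Phi$ and points inwards.

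It is convenient to separate direction from amplitude and to pass to continuous time.

**Definition 3.6.** A *trajectory* of $g$ with constants $c,C$ is a locally Lipschitz curve $(\xi(\tau),\varepsilon(\tau))$, with $|\xi|=1$ and $\varepsilon>0$, such that almost everywhere
$$\big|\xi'-g(\xi)+(\xi\cdot g(\xi))\xi\big|\le C\varepsilon,\qquad -C\varepsilon\le\tfrac12(\log\varepsilon)'-\xi\cdot g(\xi)\le-c\varepsilon .\tag{2}$$

**Lemma 3.7.** *Let $\varrho$ be small, and let $(X_t,Y_t)$ be an orbit of $\mathrm{BP}^3$ whose steps start in $U\setminus\{0\}$. Interpolate $X_t$ linearly, giving step $t$ the duration $\theta|X_t|^{d-1}$. Then $\xi=X/|X|$ and $\varepsilon=|X|^2/\theta$ form a trajectory, with constants independent of $f$. Infinitely many forward or backward steps take infinite time.*

*Proof.* During step $t$ we have $X'=|X_t|(g(\xi_t)+E_t)$, where $E_t=e_t/(\theta|X_t|^d)$. Thus $|E_t|\le C\varepsilon_t$ and $\xi_t\cdot E_t\le-c\varepsilon_t$. The relative change of $X$ during the step is $O(|X|^2)=O(\theta\varepsilon)$. Hence $X'=|X|(g(\xi)+E)$ with $E=E_t+O(\varrho^2\varepsilon)$, which gives (2) after adjusting the constants.

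Since $\varepsilon$ is bounded, so is $(\log\varepsilon)'$. On a bounded time interval, $|X|$ and the step durations are therefore bounded below. ∎

### 3.3 Simulating Diophantine equations with polynomial vector fields

We now choose $\mathcal F$. The state consists of a master oscillator and $m$ further oscillators, whose frequency ratios $\nu_1,\dots,\nu_m$ are the candidate solution. The master emits all positive integer harmonics. The amplitude can be sustained only if every oscillator resonates with the master and $P(k,\nu)$ is small.

**Definition 3.8.** Identify $\mathbb R^n$ with $\mathbb C^{m+1}$. For $x=(z_0,\dots,z_m)$ on the unit sphere, write $z_j^2=y_je^{\mathrm i\psi_j}$ with $y_j=|z_j|^2$, and let $\nu_j=y_j/y_0$. For an integer $k\ge1$ and a rational $\delta_0\in(0,\frac12)$, put
$$\delta=\delta_0\Big(\frac{y_0y_1\cdots y_m}{k}\Big)^{2\deg P+2},\qquad \rho=1-\delta,\qquad w=1-\rho^2,\qquad \eta=\delta^8 .$$
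For $j\in[m]$ let $R_j=e^{-\mathrm i\psi_j}(e^{\mathrm i\psi_0}+\rho)$, and define
$$F_0=\tfrac{\mathrm i}2\,y_0\,|1+\rho e^{\mathrm i\psi_0}|^2\,z_0,\qquad F_j=\tfrac12\Big(\mathrm i\,(wy_j+\eta\operatorname{Im}R_j)+\frac{\eta^2\operatorname{Im}R_j}{y_j}\Big)z_j,$$
$$G=\delta^{20}\Big(\sum_{j=1}^m\operatorname{Re}R_j-(m-\tfrac12)\,w-P(k,\nu)^2\Big),\qquad f_{k,\delta_0}=F-(x\cdot F)x+Gx .$$

We have $R_j=\bar z_j^2(z_0^2+\rho y_0)/(y_0y_j)$ and $y_0|1+\rho e^{\mathrm i\psi_0}|^2=(1+\rho^2)y_0+2\rho\operatorname{Re}z_0^2$. The powers of $\delta$ cancel all denominators $y_j$ and all positive powers of $k$. So $f_{k,\delta_0}$ is an odd rational polynomial map whose degree and coefficients are bounded independently of $k$ and $\delta_0$.

Multiplying its terms by powers of $|x|^2$ makes it homogeneous of a fixed odd degree $d$, without changing it on the sphere. Let $\mathcal F$ be the family of these homogeneous maps. On the sphere, $x\cdot f_{k,\delta_0}(x)=G(x)$.

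**Theorem 3.9†.** *Fix the constants in Definition 3.6. If $\delta_0$ is small enough, the slot field $g$ of $f_{k,\delta_0}$ has the following properties for every $k\ge1$.*

1. *If $|\xi|=1$ and all three slots have squared norm at most $\frac12$, then $\xi\cdot g(\xi)<0$.*
2. *If some trajectory on $(-\infty,0]$ satisfies $\varepsilon(\tau)\le\varepsilon(0)$ throughout, then $k\in S$.*
3. *If $k\in S$, there are a nonempty open subset $O$ of the sphere and an $\varepsilon_0\in(0,1)$ with the following property. Every trajectory with $\xi(0)\in O$ and $\varepsilon(0)<\varepsilon_0$ keeps $\varepsilon\le1$, and if it is defined on $[0,\infty)$, then $\varepsilon$ does not tend to zero.*

*Proof idea.* At a maximum of the amplitude, the gain $G=O(\delta^{20})$ must pay for the damping $c\varepsilon$. This forces the errors to be tiny, so we can average over a long time window and detect resonance. Conversely, near a solution the terms with $\eta$ lock each ratio $\nu_j$ to its integer value despite the errors.

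### 3.4 Undecidability of global convergence

**Theorem 3.10.** *There is a computable sequence $(M_k)_{k\ge1}$ of models with rational potentials on a fixed graph of treewidth two, differing only in the potential at one vertex, with the following properties.*

1. *Each $M_k$ has exactly one BP fixed point.*
2. *If $k\notin S$, BP converges to it uniformly over all initial messages.*
3. *If $k\in S$, BP fails to converge from every point of an open set of initial messages whose closure contains the fixed point.*

*Proof.* Take $n$, $d$ and $\mathcal F$ from Section 3.3. Fix a small $\varrho$ and the corresponding $\theta$ by Theorem 3.5 and Lemma 3.7. Then fix $\delta_0$ by Theorem 3.9, and put $M_k=M_\theta(f_{k,\delta_0})$. None of these finitely many choices depends on $k$, so the sequence is computable. The graph consists of parallel paths with triangles attached at one end, and has treewidth two.

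For (1), a nonzero fixed point would give a constant trajectory, so (2) would imply $\xi\cdot g(\xi)>0$. By Theorem 3.5(3), its slots have squared norms $\frac13+O(\varrho)$. This contradicts Theorem 3.9(1).

For (2), suppose $\Omega\ne\{0\}$ and choose a point of $\Omega$ that maximizes $|X|$. Since $\mathrm{BP}^3(\Omega)=\Omega$, it has an infinite backward orbit in $\Omega\setminus\{0\}$. Lemma 3.7 turns this orbit into a trajectory as in Theorem 3.9(2), so $k\in S$.

For (3), let
$$V=\{(X,Y): 0<|X|^2<\theta\varepsilon_0,\ X/|X|\in O,\ |Y|<|X|^{d+3}\}.$$
An orbit of $\mathrm{BP}^3$ starting in $V$ keeps $|X|^2\le\theta<\varrho^2$, so it stays in $U$. It does not tend to $0$, and by (1) it has no other possible limit.

The preimage of $V$ under $\mathrm{BP}^3$ is open in the space of all messages. For fixed $\xi\in O$, it contains $(s\xi,0)$ for all small $s>0$, by Theorem 3.5(2). ∎

**Corollary 3.11.** *Global convergence is undecidable, even for models with a unique fixed point. So is the question whether that fixed point attracts all nearby messages. Any algorithm that accepts only globally convergent models fails to accept infinitely many globally convergent models.*

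*Proof.* Both properties hold for $M_k$ exactly when $k\notin S$. The complement of $S$ is not recursively enumerable, and neither is any set that differs from it in finitely many elements. ∎

## 4 Conclusion

Sufficient conditions for the global convergence of BP can be improved indefinitely, but no computable one is exact. The obstacle is dynamical, since uniqueness of the fixed point is decidable and holds in all our instances.

Three cases remain open. The first is damped BP, where damping mixes the three slots on which our construction relies. The second is pairwise models with small state spaces. The third is models whose fixed point is linearly stable: the linearization in our instances has spectral radius exactly one.

## References

- V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis (2001). The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62.
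- J. Carr (1981). *Applications of Centre Manifold Theory*. Springer.
- N. da Costa, F. Doria (1993). On Arnol'd's Hilbert symposium problems. *Computational Logic and Proof Theory*, LNCS 713.
- R. Ellis, C. Newman (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. verw. Gebiete* 44.
- F. Gardner (2005). *Phaselock Techniques*, 3rd ed. Wiley.
- G. Golub, J. Welsch (1969). Calculation of Gauss quadrature rules. *Math. Comp.* 23.
- T. Heskes (2004). On the uniqueness of loopy belief propagation fixed points. *Neural Computation* 16.
- A. Ihler, J. Fisher, A. Willsky (2005). Loopy belief propagation: convergence and effects of message errors. *JMLR* 6.
- C. Knoll, D. Mehta, T. Chen, F. Pernkopf (2018). Fixed points of belief propagation: an analysis via polynomial homotopy continuation. *IEEE TPAMI* 40.
- M. Korda (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.
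- J. Marsden, M. McCracken (1976). *The Hopf Bifurcation and Its Applications*. Springer.
- Y. Matiyasevich (1993). *Hilbert's Tenth Problem*. MIT Press.
- J. Mooij, H. Kappen (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory* 53.
- K. Murphy, Y. Weiss, M. Jordan (1999). Loopy belief propagation for approximate inference: an empirical study. *UAI*.
- J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- I. Shevchenko, J. Liu, X. Liu (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.
- D. Sounas, A. Alù (2017). Non-reciprocal photonics based on time modulation. *Nature Photonics* 11.
- S. Tatikonda, M. Jordan (2002). Loopy belief propagation and Gibbs measures. *UAI*.
- Y. Weiss (2000). Correctness of local probability propagation in graphical models with loops. *Neural Computation* 12.

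## A Appendix

### A.1 Proofs of Section 3.1

**Proof of Lemma 3.1.** Write $d+2=2K+1$. For $N\ge1$, define a matrix $B$ on $\mathbb R^{N+1}$ by $Be_i=\sqrt i\,e_{i-1}$ for $0\le i\le N$, and put $J=B+B^\top$. The spectral measure of $J$ at $e_0$ is symmetric, has $N+1$ atoms, and has moments $M_j=(J^j)_{00}$.

We have $Be_0=0$ and $BJ-JB=\mathrm{Id}-(N+1)e_Ne_N^\top$. Hence
$$M_{2j+2}=(BJ^{2j+1}-J^{2j+1}B)_{00}=(2j+1)M_{2j}-(N+1)\sum_{i=0}^{2j}(J^i)_{0N}(J^{2j-i})_{N0}.$$
The last sum vanishes for $j<N$ and is positive for $j\ge N$. Average the measures for $N=K$ and $N=2K+1$. The result has at least $K+1$ positive atoms, and its moments satisfy
$$M_{2j+2}=(2j+1)M_{2j}\quad(j<K),\qquad M_{2j+2}<(2j+1)M_{2j}\quad(j\ge K).$$

Choose an integer $b$ such that all atoms lie in $(-L,L)$, where $L=b^3$. Let $D=s^3$ for a large odd $s$. Move the atoms and weights symmetrically to nearby rationals. Then correct the weights of $K+1$ pairs of atoms, by solving a rational Vandermonde system, so that
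$$M_0=1,\qquad M_{2j+2}=\frac{(2j+1)D}{D-2j}\,M_{2j}\quad(j<K).$$
The corrections can be made arbitrarily small, so the weights stay positive. The strict inequalities for $j\ge K$ persist, because they are automatic once $2j+1>L^2$ and only finitely many others remain.

Let $\pi$ be this measure scaled by $1/L$, and put $\kappa=b^2/s$, so that $\kappa^3=L^2/D$. The numerator of $x-\Phi(x)$ is
$$\mathbb E_\pi[(x-\kappa^3a)(1+xa)^D]=\sum_{j=0}^{(D-1)/2}\binom D{2j}L^{-2j}\Big(M_{2j}-\frac{D-2j}{(2j+1)D}M_{2j+2}\Big)x^{2j+1}.$$
Its coefficients vanish for $j<K$ and are positive for $j\ge K$. Finally, $\Phi>0$ on $(0,1)$ because the odd moments of $\pi$ vanish. ∎

### A.2 Proofs of Section 3.2

**Proof of Theorem 3.5.** Let $\vartheta$ be the vector of coefficients of $f_1,\dots,f_4$, and let $\mathcal T_\vartheta$ be $\mathrm{BP}^3$ for $M(f_1,\dots,f_4)$. This map is analytic in $(\mu,\vartheta)$ near zero.

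*Step 1: the local updates.* A vertex of degree two multiplies $\mu_I$ by $\kappa^{|I|}$. To first order, the hub sends $(\kappa m_2)^{|I|}$ times the sum of the coefficients $\mu_I$ arriving on its other edges.

The potential $\Psi_p$ is affine in each $s^\omega$. So the message that $p$ sends along $\omega$ has $\mu_I=0$ for $|I|\ge2$. Its signal is $\kappa\,\partial\Psi_p/\partial s^\omega$, evaluated at the arriving signals and divided by $1+O(|\mu|^{d+1})$. In particular, $\mathcal T_\vartheta-\mathcal T_0$ begins in degree $d$.

*Step 2: the linearization.* The linearization is block triangular, with blocks for the wire messages directed towards $h$, the triangle messages, and the wire messages directed towards $p$. Both wire blocks are nilpotent.

For each $I$ and each of the three positions along a triangle, three steps act on the $D+1$ corresponding coefficients by $D^{-|I|}(\mathbf 1\mathbf 1^\top-\Pi)$. Here $\Pi$ exchanges the two directions of each triangle. The eigenvalues are $D^{1-|I|}$ on $\mathbf 1$ and $\pm D^{-|I|}$ on its orthogonal complement. Thus $D\mathcal T_\vartheta(0)=\mathrm{Id}\oplus A$ on $E^c\oplus E^s$, where $\dim E^c=3n$ and $A$ has spectral radius less than one.

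Let $x(t)$ be the average signal entering $h$ from the triangles at time $t$, and let $b_\omega(t)$ be the signal entering from wire $\omega$. The linearized dynamics satisfies
$$x(t+3)=x(t)+\frac1D\sum_\omega b_\omega(t).\tag{3}$$
The spectral projection onto $E^c$ is therefore described by $X=(x_0,x_1,x_2)$, where $x_j$ is the eventual value of $x(t)$ for $t\equiv j$ under the linearized dynamics. One BP step shifts the slots cyclically, up to $O(|\mu|^2)$.

*Step 3: the terms of degree $d$.* Start from $X\in E^c$. To first order, the signal reaching $p$ along $\omega'$ at time $t$ is $\kappa^{\ell_{\omega'}}(D+1)m_2\,x_{t-\ell_{\omega'}}$. By Step 1 and the normalization of $\Psi_p$, the degree-$d$ part of the reply that reaches $h$ along $\omega$ at time $t$ is
$$D\cdot\frac{\partial Q}{\partial v^\omega}\big((x_{t-\ell_\omega-\ell_{\omega'}})_{\omega'}\big).$$
In three steps, the processor emits on each wire one reply for each slot. By (3), wire $(i,0)$ contributes $f_i(x_j)$ to slot $j$.

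For the reply to slot $j$ on a wire $(i,l)$ with $l\ge1$, the argument from wire $(i,0)$ is $x_j$, and the other arguments are $x_{j+2\sigma_i}=x_{j-\sigma_i}$. These $d$ wires together contribute $Df_i(x_{j-\sigma_i})^\top x_j$. So on $E^c$, the projection of the degree-$d$ part of $\mathcal T_\vartheta-\mathcal T_0$ is
$$g^\vartheta_j(X)=\sum_{i=1}^4\Big(f_i(x_j)+Df_i(x_{j-\sigma_i})^\top x_j\Big).$$
Since $Dr$ is symmetric and $Dr(x)x=d\,r(x)$, we have $g^\vartheta=\theta g$ for the model $M_\theta(f)$.

*Step 4: the centre manifold.* Apply Theorem 2.5 with smoothness $d+4$, treating $\vartheta$ as additional constant variables. This gives a locally invariant graph $H(X,\vartheta)$. Let $Y$ be the $E^s$-component of $\mu$ minus $H(X,\vartheta)$, in a basis for which $\|A\|<1$.

By invariance, $Y^+=0$ whenever $Y=0$, and $\partial Y^+/\partial Y$ is close to $A$. Hence, on a fixed neighbourhood of $(\mu,\vartheta)=0$ and for some $\lambda<1$,
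$$|Y^+|\le\lambda|Y|,\qquad X^+=\mathcal R_\vartheta(X)+O(|Y|),\tag{4}$$
where $\mathcal R_\vartheta$ is the map induced on the graph. The fixed point $\mu=0$ must have $Y=0$, so $H(0,\vartheta)=0$.

For fixed $\vartheta$, the degree-$j$ part of the invariance equation expresses $(\mathrm{Id}-A)H_j$ through Taylor terms of $H$ of lower degree. The Taylor polynomial of $H(\cdot,\vartheta)$ is therefore uniquely determined, and has no linear term. We draw three consequences.

- The Taylor polynomial of $\mathcal R_\vartheta$ is odd. Indeed, negating all states preserves the model, because $Q$ has even degree, and this symmetry acts as $-\mathrm{Id}$ on $E^c$.
- The polynomials for $H(\cdot,\vartheta)$ and $H(\cdot,0)$ agree below degree $d$. As $X^+$ has no term linear in the $E^s$-component, we get $\mathcal R_\vartheta=\mathcal R_0+g^\vartheta+O(|X|^{d+1})$.
- $\mathcal R_0$ has the Taylor polynomial of $\Phi$, applied to each coordinate of $X$. To see this, we exhibit an invariant graph over $E^c$ for $\vartheta=0$. Give the triangle messages that are $j\in\{0,1,2\}$ steps from entering $h$ product form with signal $\kappa^{-j}x_j$, and make the wire messages towards $h$ uniform. One step then acts by $(x_0,x_1,x_2)\mapsto(x_1,x_2,\Phi(x_0))$. This map is locally invertible, so we can fill the wires towards $p$ with the messages emitted at the preceding steps.

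Together these give, with the power taken coordinatewise,
$$\mathcal R_\vartheta(X)=X+g^\vartheta(X)-c_0X^{d+2}+O\big(|\vartheta||X|^{d+2}+|X|^{d+3}\big).$$
Since $d+3$ is even, $X\cdot X^{d+2}$ is at least a constant multiple of $|X|^{d+3}$. For $M_\theta(f)$ we have $|\vartheta|=O(\theta)$, uniformly in $f$. With (4), this proves the bounds on $e$ in statement (2) for small $\varrho$. It also gives $|X^+|=(1+O(\varrho^2))|X|$, and hence $|Y^+|\le\lambda|X|^{d+3}<|X^+|^{d+3}$.

*Step 5: the attractor.* By Lemma 3.3, some iterate of $\mathcal T_0$ maps $\mathcal K$ into any prescribed open neighbourhood of zero. By compactness, the same iterate of $\mathcal T_\vartheta$ does so for all small $\vartheta$. So for small $\theta$ and every $f\in\mathcal F$, the set $\Omega$ lies in the region where (4) holds and $|X|<\varrho$.

As $\mathcal T_\vartheta(\Omega)=\Omega$, we get $\max_\Omega|Y|\le\lambda\max_\Omega|Y|$. Thus $Y=0$ on $\Omega$, which proves statement (1). A fixed point therefore has $|\mu|=O(|X|)$, and statement (3) follows from the last sentence of Step 2. ∎

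### A.3 Proofs of Section 3.3

Write $f=f_{k,\delta_0}$. All constants below, including those in $O(\cdot)$, are independent of $k$ and $\delta_0$, and $\delta_0$ is small relative to them. The letters $c,C$ may change from line to line.

By definition, $\delta\le\delta_0y_j^2$ for all $j$, $\delta\le w\le2\delta$, and $|R_j|\le2$. At all points whose coordinates are within one of those of $\nu$, both $|P|$ and $|\nabla_\nu P|$ are $O((k/y_0)^{\deg P})$. At those points,
$$\delta\,\big(1+|P|^2+|\nabla_\nu P|^2\big)=O(\delta_0).\tag{5}$$
In particular, $G\le2m\delta^{20}$ and $|G|=O(\delta^{19})$.

For $|\xi|=1$, let $\xi_*$ be a slot of largest norm. Let $u=\xi_*/|\xi_*|$, and let $q$ be the joint norm of the other two slots.

**Lemma A.1.** *We have*
$$G(u)-Cq^2\ \le\ \xi\cdot g(\xi)\ \le\ G(u)-cq^2.\tag{6}$$
*Along a trajectory, $u'=f(u)-G(u)u+O(q^2+\varepsilon)$ while $q\le\frac12$. Moreover, $(q^2)'\le-cq^2+C\varepsilon q$ while $q$ is below a positive constant $q_0\le\frac12$.*

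*Proof.* By homogeneity and the bound on $|G|$, we have $\sum_j\xi_j\cdot f(\xi_j)=G(u)+O(\delta_0q^2)$. The remaining terms of $\xi\cdot g$ are $O(q^2)$. By (1) they are at most $-|\xi_*|^{d-1}q^2$, where $|\xi_*|^2\ge\frac13$. This proves (6).

While $q\le\frac12$, the largest slot does not change, and $g_*(\xi)=f(\xi_*)+O(q^2)$. Together with (2), this gives the equation for $u$. Finally,
$$\tfrac12(q^2)'=\sum_{j\ne*}\xi_j\cdot g_j-(\xi\cdot g)q^2+O(\varepsilon q)\le\big(-|\xi_*|^{d-1}+O(\delta_0+q^2)\big)q^2+O(\varepsilon q).\qquad∎$$

Inequality (6) proves **Theorem 3.9(1)**, since there $q^2\ge\frac12$.

From now on, the quantities of Definition 3.8 are evaluated at $u$. Where $\delta>0$, define the master phase $\varphi$ by
$$e^{\mathrm i\varphi}=\frac{e^{\mathrm i\psi_0}+\rho}{1+\rho e^{\mathrm i\psi_0}}.$$
Inverting this Möbius map gives
$$R_j=e^{-\mathrm i\psi_j}\frac{we^{\mathrm i\varphi}}{1-\rho e^{\mathrm i\varphi}}=\sum_{l\ge1}w\rho^{l-1}e^{\mathrm i(l\varphi-\psi_j)}.\tag{7}$$
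The coefficients are each at most $w$ and sum to at most two. The derivatives of (7) with respect to $\varphi$ and $\rho$ are $O(1/\delta)$.

**Lemma A.2.** *If $u'=f(u)-G(u)u+E$ and $\delta>0$, then $y_j'=O(\eta^2+|E|)$ for $0\le j\le m$. For $j\in[m]$,*
$$\nu_j'=\frac{\eta^2\operatorname{Im}R_j}{y_0}+O\Big(\frac{|E|}\delta\Big),\qquad \psi_j'=wy_j+\eta\operatorname{Im}R_j+O\Big(\frac{|E|}\delta\Big),\qquad \varphi'=wy_0+O\Big(\frac{\eta^2+|E|}{\delta^2}\Big).$$

*Proof.* Only the terms of $F$ with $\eta^2$ change the moduli $y_j$. The functions $\nu_j$ and $\psi_j$ are invariant under scaling, so their derivatives along $f-Gu$ can be read off from $F$. Their gradients are $O(1/\delta)$.

In the same way, $\psi_0'=y_0|1+\rho e^{\mathrm i\psi_0}|^2+O(|E|/\delta)$. The last claim now follows from
$$\frac{\partial\varphi}{\partial\psi_0}=\frac{w}{|1+\rho e^{\mathrm i\psi_0}|^2}\le\frac2\delta,\qquad \Big|\frac{\partial\varphi}{\partial\rho}\Big|\le\frac2\delta,\qquad \rho'=O(\eta^2+|E|).\qquad∎$$

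**Proof of Theorem 3.9(2).** In this proof, $\delta,\rho,w,y_j,\nu_j$ without an argument denote their values at time zero. Since $\varepsilon(\tau)\le\varepsilon(0)$, relations (2) and (6) give, for all $\tau\le0$,
$$\int_\tau^0\big(G(u)-cq^2-c\varepsilon\big)\ \ge\ \int_\tau^0\big(\xi\cdot g(\xi)-c\varepsilon\big)\ \ge\ 0 .\tag{8}$$
Letting $\tau\to0$ in the second inequality and using (6) shows $G(u(0))\ge c\,(q(0)^2+\varepsilon(0))>0$. Hence $\delta>0$ and $q(0)^2=O(\delta^{20})$, and $\varepsilon=O(\delta^{20})$ throughout.

Put $T=\delta^{-5}$. Consider the largest interval $[\tau_1,0]\subseteq[-T,0]$ on which $q\le\frac12$ and $\delta/2\le\delta(\tau)\le2\delta$. On it, (8) gives $\int q^2=O(\delta^{15})$. So the error $E$ of Lemma A.2 satisfies $\int|E|=O(\delta^{15})$, and the quantities $y_j(\tau)$ and $\delta(\tau)$ vary by $O(\delta^{11})$.

Also, $q$ is $O(1)$-Lipschitz, so it could reach $\frac12$ only if $\int q^2\ge c$. Neither restriction is therefore attained, and $\tau_1=-T$.

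On $[-T,0]$, Lemma A.2 now gives $\nu_j(\tau)=\nu_j+O(\delta^{10})$ and
$$\varphi(\tau)=\varphi(0)+wy_0\tau+O(\delta^6),\qquad \psi_j(\tau)=\psi_j(0)+wy_0\nu_j\tau+O(\delta^3).$$
Substitute these into $G$, using (5) and (7). For certain constant phases $\beta_{jl}$,
$$\delta^{-20}G(u(\tau))=\sum_{j=1}^m\sum_{l\ge1}w\rho^{l-1}\cos\big(wy_0(l-\nu_j)\tau+\beta_{jl}\big)-(m-\tfrac12)w-P(k,\nu)^2+O(\delta^3).$$

Average this over $[-T,0]$. A cosine with $|l-\nu_j|\ge\delta$ has frequency at least $\delta^3$, so its average is $O(\delta^2)$. For each $j$ at most one other term exists, and it contributes at most $w$. Let $N$ be the number of indices $j$ for which $\nu_j$ is within $\delta$ of a positive integer. By (8),
$$0\ \le\ \big(N-m+\tfrac12\big)w-P(k,\nu)^2+O(\delta^2).$$
As $\delta\le w\le2\delta$, this forces $N=m$ and $P(k,\nu)^2\le2\delta$.

Let $\bar\nu$ be the vector of these positive integers. By (5), $|P(k,\bar\nu)|\le\sqrt{2\delta_0}+O(\delta_0)<1$. Since $P(k,\bar\nu)$ is an integer, it is zero. ∎

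**Proof of Theorem 3.9(3).** Let $P(k,\bar\nu)=0$ with positive integers $\bar\nu_j$. The moduli $y_j$ are Lipschitz functions of $\nu$. In this proof, $\delta,\rho,w,\eta,y_j$ without an argument denote their values at $\nu=\bar\nu$. Note that $\bar\nu_j\delta\le\delta_0$. Define the phase and frequency errors
$$\alpha_j=\psi_j-\bar\nu_j\varphi\pmod{2\pi},\qquad \chi_j=\frac{y_0(\nu_j-\bar\nu_j)}{\eta}.$$
Let $O$ be the set where $q<\delta^{20}$ and all $|\alpha_j|,|\chi_j|<\delta_0$. It is nonempty and open. Put $\varepsilon_0=\delta^{20}$.

Follow a trajectory for as long as $q\le q_0$ and all $|\alpha_j|,|\chi_j|\le1$. During this time $|\nu_j-\bar\nu_j|\le\delta^7$. So $\delta(\tau)$, $w(\tau)$, $\eta(\tau)$ and $y_j(\tau)$ agree with their reference values up to factors $1+O(\delta^6)$.

By (2) and (6), $\varepsilon$ decreases whenever it exceeds $C\delta^{20}$. Thus $\varepsilon=O(\delta^{20})$, and Lemma A.1 gives $q=O(\delta^{20})$. Lemma A.2 then yields
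$$\alpha_j'=\eta\,(w\chi_j+\operatorname{Im}R_j)+O(\delta^{11}),\qquad \chi_j'=\eta\operatorname{Im}R_j+O(\delta^{11}).$$

We remove the non-resonant harmonics by integration by parts. Put
$$Z_j=e^{-\mathrm i\alpha_j}\sum_{l\ge1,\ l\ne\bar\nu_j}\frac{\rho^{l-1}e^{\mathrm i(l-\bar\nu_j)\varphi}}{\mathrm i\,(l-\bar\nu_j)\,y_0},$$
so that $|Z_j|\le\delta^{-2}$. Since $\varphi'=wy_0(1+O(\delta^6))$ and $\alpha_j'=O(\delta^8)$, expansion (7) becomes
$$R_j=w\rho^{\bar\nu_j-1}e^{-\mathrm i\alpha_j}+Z_j'+O(\delta^6),\qquad \rho^{\bar\nu_j-1}=1-O(\delta_0).\tag{9}$$

The vector $\zeta_j=(\alpha_j-\eta\operatorname{Im}Z_j,\ \chi_j-\eta\operatorname{Im}Z_j)$ differs from $(\alpha_j,\chi_j)$ by $O(\delta^6)$. It satisfies
$$\zeta_j'=\eta w\left[\begin{pmatrix}-1&1\\-1&0\end{pmatrix}\zeta_j+O\big(|\zeta_j|^3+\delta_0\big)\right].$$
Both eigenvalues of this matrix have real part $-\frac12$, and $\zeta_j(0)=O(\delta_0)$. A quadratic Lyapunov function for the matrix shows that $\zeta_j$ remains $O(\delta_0)$. The restrictions on $q$, $\alpha_j$ and $\chi_j$ are therefore never attained. All the estimates hold along the whole trajectory, and in particular $\varepsilon\le1$.

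Finally, (5) gives $P(k,\nu)^2=O(\delta^{13})$. Combining (2), (6) and (9), we obtain
$$\tfrac12(\log\varepsilon)'\ \ge\ \delta^{20}\Big(\frac w4+\sum_{j=1}^m\operatorname{Re}Z_j'\Big)-C\varepsilon .$$
The functions $Z_j$ are bounded. If $\varepsilon$ tended to zero, integrating this inequality would give $\log\varepsilon\to+\infty$, a contradiction. ∎
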